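\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ldeg}{\operatorname{ldeg}}
\newcommand{\lcm}{\operatorname{lcm}}

\title{Sublogarithmic Depth for Neural Networks\\ on the Braid Arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many hidden layers a ReLU network needs to compute the maximum of $d$ numbers if all of its neurons are compatible with the braid fan. The known bounds are $\Omega(\log\log d)$, due to Grillo, Hertrich and Loho, and $O(\log d)$. We prove that $O(\sqrt{\log d})$ hidden layers suffice. In particular, the lower bound cannot be raised to a logarithmic one. We also strengthen the lower bound in two ways, without changing its order. First, $\ell$ hidden layers compute the maximum of at most $2^{2^{\ell-1}}$ numbers, in place of $2^{2^\ell-1}$. Second, maxout networks of any rank $r$ that are compatible with the braid fan need $\log_2(\log d/\log r)-O(1)$ hidden layers. Hence bounded depth is possible exactly when the rank is $d^{\Omega(1)}$.
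\end{abstract}

\section{Introduction}

The functions computed by ReLU networks are exactly the continuous piecewise linear (CPWL) functions \citep{arora}. By a theorem of \citet{wangsun}, every CPWL function on $\R^d$ is a signed sum of maxima of $d+1$ affine functions. The depth needed for exact representations is therefore governed by the single function $\max\{0,x_1,\dots,x_d\}$, which a binary tree computes with $\lceil\log_2(d+1)\rceil$ hidden layers.

\citet{hbds} conjectured that the binary tree is optimal. This is true for integer weights \citep{haase}, and logarithmic lower bounds also hold for $N$-ary fractions with fixed $N$ \citep{averkov}. For general weights the conjecture is false. \citet{bakaev} and \citet{ruess} increased the base of the logarithm, and \citet{brunck} recently proved that two hidden layers always suffice; see also \citet{zimmermann}.

These shallow networks create many breakpoints that the maximum does not have and cancel them in the output layer. A network is \emph{$\B_d^0$-conforming} if every breakpoint of every neuron lies on a hyperplane $x_i=x_j$ or $x_i=0$. For this class, \citet{hbds} showed by computer that the binary tree is optimal for $d=4$. \citet{ghl} gave a combinatorial proof of that fact. Their main theorem states that $\ell$ conforming hidden layers compute the maximum of at most $2^{2^\ell-1}$ numbers. They also found that a rank-$3$ maxout layer followed by a rank-$2$ layer handles $7$ numbers, one more than a tree does. To our knowledge, the bounds for conforming networks have remained $\Omega(\log\log d)$ and $O(\log d)$. So it was open whether conformity, like integrality, forces logarithmic depth.

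\paragraph{Our contributions}
We show that it does not. Let $D(d)$ be the least number of hidden layers of a $\B_d^0$-conforming ReLU network computing $\max\{0,x_1,\dots,x_d\}$. We prove that, for an absolute constant $C$ and all $d\ge1$,
\[
1+\log_2\log_2(d+1)\;\le\; D(d)\;\le\; C\sqrt{\log_2(d+1)}.
\]

In Section~\ref{sec:exact}, we observe that $\ell$ conforming layers compute exactly the span of the maxima of at most $k_\ell$ coordinates, where $k_{\ell+1}=g(k_\ell)$ for an extremal function $g$ of the Boolean lattice. In these terms, the binary tree uses $g(k)\ge 2k$, and \citet{ghl} prove $g(k)\le k^2+k$.

Section~\ref{sec:upper} contains our main result. We show that $g$ is superlinear, namely $g(k)\ge k\cdot 2^{\Omega(\sqrt{\log k})}$. It follows that $\ell$ conforming layers compute the maximum of $2^{\Omega(\ell^2)}$ numbers (Theorem~\ref{thm:upper}). The proof repeatedly substitutes a monotone Boolean function, built from an error-correcting code, for the variables of a set function.

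In Section~\ref{sec:lower}, we turn to lower bounds. We prove $g(k)\le k^2$ for $k\ge 2$, which replaces $2^{2^\ell-1}$ by $2^{2^{\ell-1}}$ (Theorem~\ref{thm:lower2}). We then extend the doubly-logarithmic bound to maxout networks of arbitrary rank $r$, at an additive loss of $\log_2\log_2 r+O(1)$ layers (Theorem~\ref{thm:lowerr}).

\paragraph{Further Related Work}
Other restrictions that lead to depth lower bounds include bounded width \citep{safran} and bounded in-degree \citep{grillohofmann}.

The translation to set functions is taken from \citet{ghl}, and so is the idea of pushing elements of the support down the lattice. Our other tools come from the study of Boolean functions. Amplifying a gap between two measures by repeated substitution is classical \citep{nisanszegedy}, and our weighted substitution resembles the dual block composition of \citet{shizhu} and \citet{sherstov}. The code is given by the Gilbert--Varshamov argument, and we use it in the standard way to obtain sets without low-order Fourier coefficients \citep{macwilliams}. Lowering the degree by fixing a set of variables that meets all top monomials is familiar from decision tree complexity \citep{buhrman,midrijanis}.

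\section{Preliminaries}\label{sec:prelim}
Appendix~\ref{app:notation} lists the notation, and Appendix~\ref{app:proofs} contains all proofs.

\paragraph{Set functions and their degree}
We identify a set $S\subseteq[n]$ with its indicator vector $\ind_S\in\{0,1\}^n$. Two sets are \emph{comparable} if one contains the other; this includes equality. For $X\subseteq Y$, the \emph{interval} $[X,Y]$ consists of all $S$ with $X\subseteq S\subseteq Y$.

A \emph{set function} $F\colon\{0,1\}^n\to\R$ is a unique linear combination of the monomials $x_S=\prod_{i\in S}x_i$. Its \emph{degree} is the degree of this polynomial, with $\deg 0=-\infty$. For a product of functions of disjoint sets of variables, the degrees add. We write $\supp F=\{S\mid F(S)\ne0\}$ and $F^+=\max\{0,F\}$. A \emph{$T$-restriction} of $F$ is obtained by fixing each variable in $T$ to $0$ or $1$. Restrictions never increase the degree. The following facts are standard.

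\begin{lemma}\label{lem:basic}
Let $F$ be a set function on $\{0,1\}^n$ of degree at most $k$, and let $T\subseteq[n]$.
\begin{enumerate}
\item[(1)] If $F$ is not identically zero on $[X,Y]$, then $\supp F\cap[X,Y]$ contains a set $S$ with $|S\setminus X|\le k$ and a set $S'$ with $|Y\setminus S'|\le k$.
\item[(2)] If $F\ne0$ vanishes on $[T,[n]]$, then every $T$-restriction of $F$ has smaller degree than $F$.
\item[(3)] If every $T$-restriction of $F$ has degree at most $m$, then $\deg F\le |T|+m$.
\end{enumerate}
\end{lemma}

\paragraph{The braid arrangement}
The \emph{braid fan} $\B_d$ is the fan cut out of $\R^d$ by the hyperplanes $x_i=x_j$. Adding the hyperplanes $x_i=0$ gives $\B_d^0$. A continuous function is \emph{compatible} with a fan if it is affine on each cone. Let $\V_d$ be the space of functions compatible with $\B_d$. Let $\V_d(k)$ be the subspace spanned by the constants and the functions $\sigma_S(x)=\max_{i\in S}x_i$ with $1\le|S|\le k$.

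The map $\Phi$ that restricts $f\in\V_d$ to $\{0,1\}^d$ is an isomorphism onto the space of set functions \citep[Proposition~2.2]{ghl}. Since $\Phi(\sigma_S)=1-\prod_{i\in S}(1-x_i)$, it maps $\V_d(k)$ onto the set functions of degree at most $k$. In particular, $\sigma_{[d]}\in\V_d(k)$ if and only if $d\le k$.

\paragraph{Neural networks}
In a \emph{rank-$r$ maxout network}, each hidden neuron computes the maximum of $r$ affine functions of the previous layer, and the output is an affine function of the last hidden layer. Repeating an argument allows smaller ranks. In a \emph{ReLU network}, $r=2$ and one of the two arguments is $0$. Weights are real and widths are unrestricted. A network \emph{conforms} with a fan if each neuron, as a function of the input, is compatible with that fan. We write $\M_d^r(\ell)$ for the vector space of functions computed by $\B_d$-conforming rank-$r$ maxout networks with $\ell$ hidden layers.

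\section{Conforming networks and the degree of set functions}\label{sec:exact}

A tuple $(F_1,\dots,F_r)$ of set functions on an interval is \emph{conforming} if, for every maximal chain of the interval, some $F_i$ equals $\max\{F_1,\dots,F_r\}$ along the whole chain. We call a single function $F$ \emph{conforming} if $(0,F)$ is. This means that $F$ never has opposite signs on comparable sets. Both notions are inherited by subintervals. We use the following known results.

\begin{lemma}[{\citealp[Lemmas 3.1, 3.3, 4.1 and Theorem 5.2]{ghl}}]\label{lem:ghl}\leavevmode
\begin{enumerate}
\item[(1)] A $\B_d^0$-conforming rank-$r$ maxout network with $\ell$ hidden layers can compute $\max\{0,x_1,\dots,x_d\}$ if and only if $\sigma_{[d+1]}\in\M^r_{d+1}(\ell)$.
\item[(2)] For $f_1,\dots,f_r\in\V_d$, the function $\max\{f_1,\dots,f_r\}$ lies in $\V_d$ if and only if the tuple $(\Phi(f_1),\dots,\Phi(f_r))$ is conforming.
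\item[(3)] For all $d$, we have $\M^2_d(1)=\V_d(2)$ and $\M^2_d(2)=\V_d(4)$.
\end{enumerate}
\end{lemma}

The next definition measures how much one conforming ReLU can raise the degree.

\begin{definition}
For $k\ge1$, let $g(k)$ be the largest value of $\deg F^+$ over all conforming set functions $F$ of degree at most $k$, in any number of variables. Put $k_0=1$ and $k_{\ell+1}=g(k_\ell)$.
\end{definition}

The maximum exists, since $\deg F^+\le k^2+k$ by \citet[Proposition~4.7]{ghl}. Clearly $g$ is nondecreasing. Examples can also be scaled up.

\begin{lemma}\label{lem:scaling}
For all $m,k\ge1$, we have $g(mk)\ge m\,g(k)$ and $g(k)\ge2k$.
\end{lemma}

A single function whose positive part has high degree already generates all maxima up to that degree. Therefore $g$ determines the expressivity of conforming networks completely.

\begin{proposition}\label{prop:exact}
For all $d\ge1$ and $\ell\ge0$, we have $\M^2_d(\ell)=\V_d(k_\ell)$. Moreover, $D(d)$ is the least $\ell$ with $k_\ell\ge d+1$.
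\end{proposition}

With Lemma~\ref{lem:ghl}(3), this gives $g(1)=2$ and $g(2)=4$.

\section{Sublogarithmic upper bound}\label{sec:upper}

In this section, we construct conforming functions $F$ for which $\deg F^+/\deg F$ is arbitrarily large. We first remove the signs from the problem. If $F$ is conforming, then $F^+$ agrees with $F$ on every set that is comparable with an element of $\supp F^+$. We keep only this property.

\begin{definition}
The \emph{local degree} $\ldeg P$ of a set function $P$ is the least degree of a set function that agrees with $P$ on all sets comparable with some element of $\supp P$.
\end{definition}

The signs can be restored at the price of a factor of two.

\begin{lemma}\label{lem:signs}
If $\ldeg P\le k$ for some $k\ge 1$, then $g(2k)\ge\deg P$.
\end{lemma}

So we look for functions whose local degree is much smaller than their degree. We will widen the gap step by step, replacing each variable by a monotone Boolean function $\pi$ of a new block of variables. Monotonicity ensures that comparable sets are mapped to comparable sets. Each block also carries a weight $w$ of very small degree. The product $w\pi$ will have full degree, but a correction $J$ will lower this degree by a constant factor. The correction vanishes on everything comparable with $\supp w$, so it is free as far as the local degree is concerned.

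The construction needs sets with densities proportional to $1,\frac12,\dots,\frac1N$ whose indicator functions have no nonconstant Fourier coefficients of low order. For $T\subseteq[7N]$ and $y\in\{0,1\}^{7N}$, let $\chi_T(y)=\prod_{j\in T}(-1)^{y_j}$.

\begin{lemma}\label{lem:code}
For every $N\ge1$, there are $\theta>0$, sets $E_1,\dots,E_N\subseteq\{0,1\}^{7N}$ and real numbers $\gamma_{t,T}$ such that
\[
t\cdot\ind[y\in E_t]=\theta+\sum_{|T|\ge N}\gamma_{t,T}\,\chi_T(y)
\qquad\text{for all }t\in[N]\text{ and }y\in\{0,1\}^{7N}.
\]
\end{lemma}

For $s\in\{0,1\}^N$ with Hamming weight $|s|$, consider the Boolean function $h(s,y)$ that equals $1$ exactly if $s\ne0$ and $y\in E_{|s|}$. Up to characters of high order, $|s|\,h(s,y)$ equals the constant $\theta$, except that it has a hole at $s=0$. We embed the pairs $(s,y)$ into a larger cube as an antichain, where monotonicity places no constraint on $h$. The embedding is chosen so that the constant and the high-order characters lose degree, while the hole has full degree. The weight $w$ extends $|s|$, and $J$ fills the hole.

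\begin{proposition}\label{prop:gadget}
For every $N\ge1$, there are set functions $\pi,w,J$ on $\{0,1\}^{20N}$ such that
\begin{enumerate}
\item[(1)] $\pi$ is monotone and takes values in $\{0,1\}$;
\item[(2)] no element of $\supp J$ is comparable with an element of $\supp w$;
\item[(3)] $\deg w=2$, $\deg(w\pi)=20N$ and $\deg(w\pi+J)\le19N$.
\end{enumerate}
\end{proposition}

Substituting these blocks multiplies the degree by $20N$. The local degree is multiplied by only $19N$, apart from the cost of the weights.

\begin{lemma}\label{lem:substitution}
Let $P$ be a set function of degree $n$ in $n$ variables with $\ldeg P\le k$, and let $N\ge1$. Then there is a set function $P'$ of degree $20Nn$ in $20Nn$ variables with $\ldeg P'\le19Nk+2n$.
\end{lemma}

If $N\ge10n/k$, the ratio $k/n$ drops by a factor of at least $25/24$. After $j$ steps the ratio is $2^{-\Omega(j)}$ and the number of variables is $2^{O(j^2)}$. Lemmas~\ref{lem:scaling} and~\ref{lem:signs} turn this into a bound on $g$.

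\begin{proposition}\label{prop:superlinear}
There is a constant $c\in(0,1]$ such that $g(k)\ge k\cdot2^{c\sqrt{\log_2k}}$ for all $k\ge1$.
\end{proposition}

Thus each layer increases $\sqrt{\log_2k_\ell}$ by at least a constant, which gives the main result.

\begin{theorem}\label{thm:upper}
There is a constant $c'>0$ such that $\V_d\bigl(2^{c'\ell^2}\bigr)\subseteq\M^2_d(\ell)$ for all $d,\ell\ge1$.
\end{theorem}

\begin{corollary}\label{cor:upper}
A $\B_d^0$-conforming ReLU network with $O\bigl(\sqrt{\log (d+1)}\bigr)$ hidden layers can compute $\max\{0,x_1,\dots,x_d\}$.
\end{corollary}

\section{Doubly-logarithmic lower bounds for all ranks}\label{sec:lower}

We begin with rank two. A conforming function vanishes on all supersets of $A\cup B$ if it is positive on $A$ and negative on $B$. The induction of \citet{ghl} finds such sets with $|A\cup B|\le2k$. One element can be saved, except in a degenerate case.

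\begin{lemma}\label{lem:dichotomy}
Let $F$ be a conforming set function of degree at most $k$ that takes both signs. Then $F$ depends on at most $2k$ variables, or there are $A,B$ with $F(A)>0>F(B)$ and $|A\cup B|\le2k-1$.
\end{lemma}

\begin{theorem}\label{thm:lower2}
We have $g(k)\le k^2$ for all $k\ge2$. Hence $\M^2_d(\ell)\subseteq\V_d\bigl(2^{2^{\ell-1}}\bigr)$ for all $\ell\ge1$, and $D(d)\ge1+\log_2\log_2(d+1)$.
\end{theorem}

For three and four layers this gives $k_3\le16$ and $k_4\le256$. The main theorem of \citet{ghl} gives $128$ and $32768$. Their recursion, started from $k_2=4$, gives $20$ and $420$.

For higher rank, one could replace each neuron by a tree of rank-$2$ neurons, as in the appendix of \citet{ghl}. However, the partial maxima need not be compatible with the braid fan, and the resulting bound is vacuous once $r$ exceeds $1+\log_2d$. We work with conforming tuples directly. Moving up the lattice in steps of at most $k$, we can discard one argument after another.

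\begin{lemma}\label{lem:winner}
Let $(F_1,\dots,F_r)$ be a conforming tuple on $[X,Y]$ with all degrees at most $k$, and let $M$ be its maximum. Then there are $i\in[r]$ and $S\in[X,Y]$ with $|S\setminus X|\le(r-1)k$ such that $M=F_i$ on $[S,Y]$.
\end{lemma}

If two different arguments both attain the maximum above small sets, they agree above the union of these sets.

\begin{lemma}\label{lem:tie}
Let $(F_1,\dots,F_r)$ be a conforming tuple on $\{0,1\}^n$ with all degrees at most $k$. Suppose that its maximum is none of the $F_i$. Then there are $i,j\in[r]$ and $T\subseteq[n]$ with $|T|\le3(r-1)k$ such that $F_i-F_j$ is not identically zero but vanishes on $[T,[n]]$.
\end{lemma}

Fixing the variables in $T$ lowers the degree of $F_i-F_j$. This can happen only $O(rk)$ times.

\begin{proposition}\label{prop:rankr}
If $(F_1,\dots,F_r)$ is conforming and all degrees are at most $k$, where $k\ge1$, then $\deg\max\{F_1,\dots,F_r\}\le6r^2k^2$.
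\end{proposition}

The exponent of $k$ does not depend on the rank, so iterating over the layers gives the following.

\begin{theorem}\label{thm:lowerr}
For all $r\ge2$ and $\ell\ge0$, we have $\M^r_d(\ell)\subseteq\V_d\bigl((6r^2)^{2^\ell-1}\bigr)$.
\end{theorem}

\begin{corollary}\label{cor:lowerr}
A $\B_d^0$-conforming rank-$r$ maxout network computing $\max\{0,x_1,\dots,x_d\}$ has more than $\log_2\log_{6r^2}(d+1)$ hidden layers. For a rank $r=r(d)\ge2$, a bounded number of hidden layers suffices if and only if $r\ge d^{\Omega(1)}$.
\end{corollary}

\section{Conclusion and Limitations}
Conformity with the braid fan forces unbounded depth for every rank $d^{o(1)}$, but it does not force logarithmic depth, even for ReLU networks. We have not determined the order of $D(d)$. Our lower bound for ReLU networks improves that of \citet{ghl} by at most one layer, and a gap between $\log\log d$ and $\sqrt{\log d}$ remains. By Proposition~\ref{prop:exact}, closing it is a question about $g$ alone. If $g(k)\ge k^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $k$, then $D(d)=\Theta(\log\log d)$. If $g(k)=k^{1+o(1)}$, then $D(d)=\omega(\log\log d)$. Our construction stops short of a polynomial gain because of the term $2n$ in Lemma~\ref{lem:substitution}, which forces the blocks to grow from step to step. We have made no attempt to control the constants or the width.

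\appendix

\section{List of notation}\label{app:notation}
\begin{tabular}{lp{0.8\textwidth}}
$\B_d$, $\B_d^0$ & Braid fan, without and with the hyperplanes $x_i=0$\\
$\V_d(k)$ & Span of the constants and the maxima $\sigma_S$ of at most $k$ coordinates\\
$\M_d^r(\ell)$ & Functions computed by $\ell$ conforming maxout layers of rank $r$\\
$D(d)$ & Conforming ReLU depth of $\max\{0,x_1,\dots,x_d\}$\\
$\Phi$ & Restriction from $\R^d$ to $\{0,1\}^d$\\
$g(k)$ & Largest degree of $F^+$ for conforming $F$ of degree at most $k$\\
$k_\ell$ & The $\ell$-th iterate of $g$, starting from $k_0=1$\\
$\ldeg P$ & Local degree of $P$\\
$\ind[\,\cdot\,]$ & $1$ if the condition holds and $0$ otherwise
\end{tabular}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) On $[X,Y]$, the function $F$ is a nonzero polynomial of degree at most $k$ in the variables $Y\setminus X$. If $x_R$ is an inclusion-minimal monomial of this polynomial, then $F(X\cup R)$ equals its coefficient. So $S=X\cup R$ works. To find $S'$, replace each $x_i$ by $1-x_i$.

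(2) A monomial of degree $\deg F$ that avoids $T$ has the same coefficient in $F$ and in every $T$-restriction. One $T$-restriction is zero, so every monomial of top degree meets $T$. The claim follows.

(3) Write $F$ as the sum, over all assignments to $T$, of the indicator function of the assignment times the corresponding restriction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Let $F$ attain $g(k)$. Replace each variable by a product of $m$ new variables. This substitution is monotone, so the result is conforming. It multiplies both $\deg F$ and $\deg F^+$ by $m$. This proves the first claim. The function $x_1-x_2$ is conforming and has positive part $x_1(1-x_2)$. Hence $g(1)\ge2$, and $g(k)\ge2k$ follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We use induction on $\ell$. For $\ell=0$, both sides consist of the affine functions. Assume that $\M^2_d(\ell)=\V_d(k)$ with $k=k_\ell$.

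A neuron in layer $\ell+1$ computes $\max\{f_1,f_2\}=f_2+\max\{0,f_1-f_2\}$ with $f_1,f_2\in\V_d(k)$. By Lemma~\ref{lem:ghl}(2), the function $\Phi(f_1-f_2)$ is conforming. Since $g(k)\ge k$, the neuron lies in $\V_d(g(k))$. Hence $\M^2_d(\ell+1)\subseteq\V_d(g(k))$.

Conversely, let $F$ attain $g(k)$. Set all variables outside one top monomial of $F^+$ to zero. Then $F^+$ has \emph{full degree}, that is, its degree equals the number of variables. The coefficient of the full monomial is the difference of the corresponding coefficients of the two restrictions of any one variable. So one of these restrictions again has full degree. Repeating this, we find for every $1\le m\le g(k)$ a conforming function of $m$ variables and of degree at most $k$ whose positive part has degree $m$.

For $S\subseteq[d]$ with $1\le|S|\le g(k)$, let $F_S$ be such a function of the variables in $S$, viewed on $\{0,1\}^d$. Then $f_S=\Phi^{-1}(F_S)$ lies in $\M^2_d(\ell)$. By Lemma~\ref{lem:ghl}(2), $\max\{0,f_S\}=\Phi^{-1}(F_S^+)$ lies in $\M^2_d(\ell+1)$. Now $F_S^+$ is a nonzero multiple of $x_S$ plus a combination of monomials $x_R$ with $R\subsetneq S$. Together with the constants, these functions therefore span all set functions of degree at most $g(k)$. This completes the induction.

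For the statement on $D(d)$, by Lemma~\ref{lem:ghl}(1) it suffices to convert a $\B_d^0$-conforming rank-$2$ maxout network into a $\B_d^0$-conforming ReLU network of the same depth. Replace each neuron $\max\{f_1,f_2\}$ by $\max\{0,f_1-f_2\}=\max\{f_1,f_2\}-f_2$, which is compatible with $\B_d^0$. To keep $f_2$ available, add the neurons $\max\{0,x_i\}$ and $\max\{0,-x_i\}$ to the first layer, and copy every ReLU neuron into all later layers. Copying is possible because these neurons are nonnegative. By induction, each original neuron is an affine combination of the ReLU neurons in its layer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Since $g(2k)\ge2k$, we may assume that $\deg P>2k$. Let $F$ be a function of degree at most $k$ that witnesses $\ldeg P\le k$, and put $Q=F-P$. Then no element of $\supp P$ is comparable with an element of $\supp Q$.

Let $S\in\supp P$. On $[\emptyset,S]$ and on $[S,[n]]$ we have $F=P$. Lemma~\ref{lem:basic}(1) gives $S^-,S^+\in\supp P$ with $S^-\subseteq S\subseteq S^+$, $|S^-|\le k$ and $|S^+|\ge n-k$. The indicator function of $[S^-,S^+]$ has degree at most $2k$. Let $U$ be the sum of these indicator functions over all $S\in\supp P$. Then $U\ge0$, $\deg U\le 2k$, and $U>0$ on $\supp P$. Define $V$ in the same way from $Q$.

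No element of $\supp U$ is comparable with an element of $\supp V$. Indeed, let $X\in[S^-,S^+]$ and $Y\in[T^-,T^+]$ with $S\in\supp P$ and $T\in\supp Q$. Then $X\subseteq Y$ would give $S^-\subseteq T^+$, and $Y\subseteq X$ would give $T^-\subseteq S^+$. Both are impossible.

For large $\lambda$, both brackets in
\[
H:=F+\lambda(U-V)=(\lambda U+P)-(\lambda V-Q)
\]
are nonnegative. Their supports lie in $\supp U$ and $\supp V$, respectively. So $H$ is conforming, $\deg H\le2k$, and $H^+=\lambda U+P$ has degree $\deg P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose a matrix $A\in\F_2^{2N\times7N}$ uniformly at random. For each nonzero $\lambda\in\F_2^{2N}$, the vector $\lambda^\top A$ is uniform in $\F_2^{7N}$. The probability that one of these vectors has weight less than $N$ is at most
\[
4^N\,2^{-7N}\sum_{i\le N}\binom{7N}{i}\le\Bigl(\frac{4\cdot7e}{128}\Bigr)^N<1 .
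\]
Fix a matrix $A$ for which all of them have weight at least $N$.

Let $L=\lcm(1,\dots,N)$. Then $L\le3^N<4^N$ by \citet{hanson}. So for each $t\in[N]$ we can choose a set $C_t\subseteq\F_2^{2N}$ with exactly $L/t$ elements. Put $E_t=\{y\mid Ay\in C_t\}$ and $\theta=L/4^N$. Expand the indicator function of $C_t$ in the characters $\xi\mapsto(-1)^{\lambda^\top\xi}$. The constant term is $|C_t|/4^N=\theta/t$. Substituting $\xi=Ay$ turns the character of $\lambda\ne0$ into $\chi_T(y)$, where $T$ is the support of $\lambda^\top A$. Since $|T|\ge N$, multiplying by $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
We name the $20N$ variables
\[
a,b,c\in\{0,1\}^N,\qquad u,v\in\{0,1\}^{7N},\qquad z\in\{0,1\}^{3N}.
\]
For $s\in\{0,1\}^N$ and $y\in\{0,1\}^{7N}$, let $\iota(s,y)$ be the point with
\[
a_i=b_i=s_i,\qquad c_i=1-s_i,\qquad u_j=y_j,\qquad v_j=1-y_j,\qquad z=0 .
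\]
For a function $\varphi(s,y)$, let $\iota_*\varphi$ be the set function that equals $\varphi(s,y)$ at $\iota(s,y)$ and vanishes outside the image of $\iota$. The monotone Boolean function
\[
\pi_0=\bigwedge_{i=1}^N\bigl((a_i\wedge b_i)\vee c_i\bigr)\;\wedge\;\bigwedge_{j=1}^{7N}(u_j\vee v_j)
\]
has exactly the points $\iota(s,y)$ as the minimal elements of its support. With $\theta$ and $E_t$ from Lemma~\ref{lem:code}, let $h(s,y)=\ind[s\ne0\text{ and }y\in E_{|s|}]$, and define
\[
\pi=\pi_0-\iota_*h,\qquad w=\sum_{i=1}^Na_i(1-c_i),\qquad J=-\theta\cdot\iota_*\ind[s=0].
\]

(1) The function $\pi$ is Boolean, and its support arises from the upward closed family $\supp\pi_0$ by deleting some minimal elements. So it is still upward closed.

(2) A point of $\supp J$ has $(a_i,c_i)=(0,1)$ for all $i$. A point of $\supp w$ has $(a_i,c_i)=(1,0)$ for some $i$. Two such points are not comparable.

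(3) Clearly $\deg w=2$. For a function $\gamma(s)$, let $\tilde\gamma(a,b,c)$ equal $\gamma(a)$ if $a_i=b_i=1-c_i$ for all $i$, and $0$ otherwise. For $T\subseteq[7N]$, we have
\[
\iota_*\bigl(\gamma(s)\chi_T(y)\bigr)=\tilde\gamma(a,b,c)\,\prod_{j\in T}(v_j-u_j)\,\prod_{j\notin T}(u_j+v_j-2u_jv_j)\,\prod_{l=1}^{3N}(1-z_l).
\]
The factors use disjoint sets of variables, so
\begin{equation}\label{eq:degree}
\deg\iota_*(\gamma\chi_T)=\deg\tilde\gamma+17N-|T|.
\end{equation}
We need three cases of \eqref{eq:degree}.
\begin{itemize}
\item If $|T|\ge N$, the degree is at most $19N$, because $\deg\tilde\gamma\le3N$.
\item If $T=\emptyset$ and $\gamma=1$, then $\tilde\gamma$ is the product over $i$ of
\[
a_ib_i(1-c_i)+(1-a_i)(1-b_i)c_i=a_ib_i+c_i-a_ic_i-b_ic_i .
\]
So $\deg\tilde\gamma=2N$ and $\deg\iota_*1=19N$.
\item If $T=\emptyset$ and $\gamma=\ind[s=0]$, then $\tilde\gamma=\prod_i(1-a_i)(1-b_i)c_i$ has degree $3N$. So $\deg J=20N$.
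\end{itemize}
Put $\gamma_{0,T}=0$. By Lemma~\ref{lem:code}, for all $s$ and $y$,
\[
|s|\,h(s,y)=\theta-\theta\,\ind[s=0]+\sum_{|T|\ge N}\gamma_{|s|,T}\,\chi_T(y).
\]
Since $w(\iota(s,y))=|s|$, we have $w\pi=w\pi_0-\iota_*(|s|\,h)$. Therefore
\[
w\pi+J=w\pi_0-\theta\,\iota_*1-\sum_{|T|\ge N}\iota_*\bigl(\gamma_{|s|,T}\,\chi_T\bigr).
\]
The function $w\pi_0$ does not depend on $z$, so its degree is at most $17N$. The other terms have degree at most $19N$ by the first two cases. Hence $\deg(w\pi+J)\le19N$. As $\deg J=20N$, it follows that $\deg(w\pi)=20N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:substitution}]
Write $P=\sum_Sp_Sx_S$, so that $p_{[n]}\ne0$. Let $F=\sum_{|S|\le k}f_Sx_S$ witness $\ldeg P\le k$. Take $\pi,w,J$ from Proposition~\ref{prop:gadget}. For $X=(X_1,\dots,X_n)$ with $X_i\in\{0,1\}^{20N}$, put
\[
W(X)=\prod_{i=1}^nw(X_i),\qquad\Pi(X)=\bigl(\pi(X_1),\dots,\pi(X_n)\bigr),
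\]
and define
\begin{align*}
P'(X)&=W(X)\,P(\Pi(X))=\sum_Sp_S\prod_{i\in S}(w\pi)(X_i)\prod_{i\notin S}w(X_i),\\
F'(X)&=\sum_{|S|\le k}f_S\prod_{i\in S}(w\pi+J)(X_i)\prod_{i\notin S}w(X_i).
\end{align*}
By Proposition~\ref{prop:gadget}(3), the term $S=[n]$ of $P'$ has degree $20Nn$, and all other terms have smaller degree. So $\deg P'=20Nn$. For the same reason, $\deg F'\le19Nk+2n$.

It remains to show that $F'(Y)=P'(Y)$ whenever $Y$ is comparable with some $X\in\supp P'$. For each $i$, the block $Y_i$ is comparable with $X_i\in\supp w$. Hence $J(Y_i)=0$ by Proposition~\ref{prop:gadget}(2), and therefore $F'(Y)=W(Y)\,F(\Pi(Y))$. Since $\pi$ is monotone, $\Pi(Y)$ is comparable with $\Pi(X)\in\supp P$. Thus $F(\Pi(Y))=P(\Pi(Y))$, which gives $F'(Y)=P'(Y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:superlinear}]
Let $q=25/24$. We construct functions $P_j$ of degree $n_j$ in $n_j$ variables with $\ldeg P_j\le q^{-j}n_j$. Start with $P_0=x_1$ and $n_0=1$. Obtain $P_{j+1}$ from $P_j$ by Lemma~\ref{lem:substitution} with $N=\lceil10q^j\rceil$. Then $n_{j+1}=20Nn_j$, and
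\[
\frac{\ldeg P_{j+1}}{n_{j+1}}\le\frac{19}{20}\,q^{-j}+\frac1{10N}\le\Bigl(\frac{19}{20}+\frac1{100}\Bigr)q^{-j}=q^{-(j+1)} .
\]
We have $200\le n_{j+1}/n_j\le220\,q^j$. For $j\ge1$, this gives $q^j\le n_j\le2^{8j+j^2}$, and hence $2n_j\le2^{10j^2}$.

Now let $k\ge2^{10}$. Put $j=\bigl\lfloor\sqrt{(\log_2k)/10}\bigr\rfloor\ge1$ and $m=\lfloor q^{-j}n_j\rfloor\ge1$. Then $2m\le2n_j\le k$. Lemma~\ref{lem:signs} gives $g(2m)\ge n_j$. By Lemma~\ref{lem:scaling} and monotonicity of $g$,
\[
g(k)\ge\Bigl\lfloor\frac k{2m}\Bigr\rfloor\,g(2m)\ge\frac{k\,n_j}{4m}\ge\frac k4\,q^j .
\]
This proves the claim, with some $c>0$, for all sufficiently large $k$. After decreasing $c$, the finitely many remaining values are covered by $g(k)\ge2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}]
Let $\rho_\ell=\sqrt{\log_2k_\ell}$. For $\ell\ge1$ we have $\rho_\ell\ge1$. By Proposition~\ref{prop:superlinear} and $c\le1$,
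\[
\rho_{\ell+1}^2\ge\rho_\ell^2+c\rho_\ell\ge(\rho_\ell+c/3)^2 .
\]
Hence $\rho_\ell\ge c\ell/3$, that is, $k_\ell\ge2^{c'\ell^2}$ with $c'=c^2/9$. Both statements now follow from Proposition~\ref{prop:exact}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Let $\mathcal P$ and $\mathcal N$ be the families of inclusion-minimal sets on which $F$ is positive and negative, respectively. For $A\in\mathcal P\cup\mathcal N$, conformity and minimality imply that $F$ vanishes on all proper subsets of $A$. So $|A|\le k$ by Lemma~\ref{lem:basic}(1).

Suppose that $|A\cup B|\ge2k$ for all $A\in\mathcal P$ and $B\in\mathcal N$. Then all these sets have exactly $k$ elements, and every member of $\mathcal P$ is disjoint from every member of $\mathcal N$. In particular, $F$ vanishes on all sets with fewer than $k$ elements. Since $\deg F\le k$, this gives
\[
F=\sum_{A\in\mathcal P}F(A)\,x_A+\sum_{B\in\mathcal N}F(B)\,x_B .
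\]
Fix $A\in\mathcal P$ and $B\in\mathcal N$, and let $X$ be the union of all members of $\mathcal P$. By conformity, $F$ vanishes on all supersets of $A\cup B$. Hence
\[
0=F(X\cup B)-F(A\cup B)=\sum_{A'\in\mathcal P\setminus\{A\}}F(A').
\]
All summands are positive, so $\mathcal P=\{A\}$. By symmetry $\mathcal N=\{B\}$. Thus $F$ depends only on the $2k$ variables in $A\cup B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
We know that $g(2)=4$. Let $k\ge3$, and let $F$ be conforming of degree at most $k$. If $F$ does not take both signs, then $F^+\in\{0,F\}$. If $F$ depends on at most $2k$ variables, then $\deg F^+\le2k\le k^2$. Otherwise, Lemma~\ref{lem:dichotomy} gives a set $T=A\cup B$ with $|T|\le2k-1$ such that $F$ vanishes on $[T,[n]]$. Every $T$-restriction of $F$ is conforming, and it has degree at most $k-1$ by Lemma~\ref{lem:basic}(2). By Lemma~\ref{lem:basic}(3) and induction,
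\[
\deg F^+\le2k-1+g(k-1)\le2k-1+(k-1)^2=k^2 .
\]
Since $k_1=2$, we obtain $k_\ell\le2^{2^{\ell-1}}$ for $\ell\ge1$. Proposition~\ref{prop:exact} gives the other two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:winner}]
We start with an observation. Every maximal chain of an interval $[Z,Y]$ contains $Z$, and every element of the interval lies on such a chain. So if we discard from a conforming tuple on $[Z,Y]$ all $F_i$ with $F_i(Z)<M(Z)$, the remaining tuple is conforming on $[Z,Y]$ and still has maximum $M$ there.

Now use induction on $r$. If all $F_i$ coincide on $[X,Y]$, take $S=X$. Otherwise, by Lemma~\ref{lem:basic}(1), two of them differ at some $Z\in[X,Y]$ with $|Z\setminus X|\le k$. On $[Z,Y]$ we can discard at least one function. Apply the induction hypothesis to the remaining ones.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Let $M$ be the maximum. By Lemma~\ref{lem:winner}, there are $i$ and $S$ with $|S|\le(r-1)k$ and $M=F_i$ on $[S,[n]]$. Since $M\ne F_i$, we can choose an inclusion-minimal set $Z$ with $F_i(Z)<M(Z)$.

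We claim that $|Z|\le rk$. Lemma~\ref{lem:winner}, applied on $[\emptyset,Z]$, gives $i'$ and $Z'\subseteq Z$ with $|Z'|\le(r-1)k$ and $M=F_{i'}$ on $[Z',Z]$. By minimality, $Z$ is the only element of $[Z',Z]$ at which $F_{i'}-F_i$ is nonzero. So $|Z\setminus Z'|\le k$ by Lemma~\ref{lem:basic}(1), which proves the claim.

On $[Z,[n]]$, discard all functions that are not maximal at $Z$, as in the previous proof. At most $r-1$ remain. Lemma~\ref{lem:winner} gives an index $j$ with $F_j(Z)=M(Z)$ and a set $S'\supseteq Z$ with $|S'|\le rk+(r-2)k$ such that $M=F_j$ on $[S',[n]]$. Then $F_i(Z)\ne F_j(Z)$. For $T=S\cup S'$, we have $|T|\le3(r-1)k$ and $F_i=M=F_j$ on $[T,[n]]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rankr}]
For $e\in\{0,\dots,k\}$, the condition $\deg(F_i-F_j)<e$ defines an equivalence relation on $[r]$. Let $m_e$ be its number of classes, and put
\[
\Psi=\sum_{e=0}^k(m_e-1)\le(k+1)(r-1).
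\]
We show by induction on $\Psi$ that the maximum $M$ satisfies $\deg M\le k+3(r-1)k\,\Psi$.

If $M$ is one of the $F_i$, this is clear. This covers the case $\Psi=0$. Otherwise take $i,j,T$ from Lemma~\ref{lem:tie}. Every $T$-restriction of the tuple is conforming, and restricting can only merge classes. For $e=\deg(F_i-F_j)\in\{0,\dots,k\}$, the indices $i$ and $j$ lie in different classes. By Lemma~\ref{lem:basic}(2), these two classes merge in every $T$-restriction. So $\Psi$ drops by at least one. Lemma~\ref{lem:basic}(3) and the induction hypothesis give
\[
\deg M\le|T|+k+3(r-1)k\,(\Psi-1)\le k+3(r-1)k\,\Psi .
\]
Finally, $k+3(r-1)^2k(k+1)\le6r^2k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerr} and Corollary~\ref{cor:lowerr}]
Let $K_\ell=(6r^2)^{2^\ell-1}$, so that $K_0=1$ and $K_{\ell+1}=6r^2K_\ell^2$. The theorem is clear for $\ell=0$. Suppose that $\M^r_d(\ell)\subseteq\V_d(K_\ell)$. By Lemma~\ref{lem:ghl}(2), the arguments of a neuron in layer $\ell+1$ restrict to a conforming tuple with all degrees at most $K_\ell$. By Proposition~\ref{prop:rankr}, the neuron lies in $\V_d(K_{\ell+1})$. This proves the theorem.

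If $\ell$ layers compute $\max\{0,x_1,\dots,x_d\}$, then Lemma~\ref{lem:ghl}(1) gives $d+1\le K_\ell<(6r^2)^{2^\ell}$. This is the stated lower bound, and it forces $r\ge d^{\Omega(1)}$ when $\ell$ is bounded. Conversely, an $r$-ary tree of maxima is $\B_d^0$-conforming and has $\lceil\log_r(d+1)\rceil$ hidden layers.
\end{proof}

\end{document}
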